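\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Optimal Iterative Classroom Teaching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many shared examples are needed to teach a linear target to $N$ projected gradient descent learners in dimension $d$. For this model, Yeo et al.\ gave a strategy whose cost is of order $\min\{d,N\}\,\kappa\log\frac1\epsilon$ when the bound on example length is not binding. Here $\kappa$ is the ratio of the largest to the smallest learning rate $\eta_{\min}$, and $\epsilon$ is the accuracy. We show that if examples of squared length $3/\eta_{\min}$ are allowed, then $\cO(\log(2\kappa)\log\frac1\epsilon+\log N)$ correctly labeled examples teach every learner. The dimension disappears, and the dependence on $\kappa$ improves exponentially. For every bound on the example length and every range of learning rates, we give a strategy and a matching lower bound, both for the average error and for the largest error. A randomized variant needs no observation of the learners and tolerates drifting learning rates.
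\end{abstract}

\section{Introduction}

In machine teaching, a teacher who knows both a target model and a learning algorithm chooses training data that bring the learner to the target. The basic quantity is the least number of examples that suffices \cite{gk}.

\paragraph{Individual teaching}
Liu et al.\ \cite{liu17} studied a teacher who watches one gradient descent learner and picks each example in response. Their teacher reaches accuracy $\epsilon$ with $\cO(\log\frac1\epsilon)$ examples. Lessard, Zhang and Zhu \cite{lessard} treated the shortest teaching sequence as a time-optimal control problem, and found that it can be far shorter than the greedy one. Later work lets the teacher synthesize labels \cite{liu21}, and lists lower bounds for iterative teaching as an open problem.

\paragraph{Classroom teaching}
When many learners must share the same data, an example that helps one may hurt another. Zhu, Liu and Lopes \cite{zhu17} studied this for batch learners. Yeo et al.\ \cite{yeo} introduced the iterative version considered here. Their teacher follows the top principal direction of the students' errors, and keeps examples short enough that no error ever grows. Their Theorem~1 gives $\cO(\frac{k}{\alpha_{\min}}\log\frac1\epsilon)$ examples, where $k\le\min\{d,N\}$. The factor $1/\alpha_{\min}$ is at least $\kappa/4$, where $\kappa$ is the ratio of the extreme learning rates. Subsequent work on several learners concerns other models, such as inverse reinforcement learners \cite{lopes} and nonparametric learners with separate targets \cite{zhang}. To our knowledge, the bound of \cite{yeo} has remained the best one for its model.

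\subsection{Overview of our Approach}

We keep the learners, the admissible examples and the two objectives of \cite{yeo}, but we allow errors to grow temporarily. The learners' projection onto a ball then helps the teacher in two ways.
\begin{enumerate}[label=(\roman*)]
\item It limits the harm that a long example can do to a fast student. The teacher can therefore serve the slow students first and the fast ones later, with no repair in between.
\item It turns the repetition of one long example into a power iteration. This pulls all sufficiently fast students close to a single plane, where the rest of the teaching takes place.
\end{enumerate}

\paragraph{Contributions}
Theorem~\ref{thm:main} gives the optimal number of examples for all class sizes, dimensions, ranges of learning rates and bounds on example length. Table~\ref{tab} shows its three main regimes. The gain cannot come from a sharper analysis of the earlier strategy: every teacher that obeys the length restriction of \cite{yeo} needs $\Omega(\min\{d,N\}\kappa\log\frac1\epsilon)$ examples (Proposition~\ref{prop:stable}). We also give a teacher that observes nothing (Theorem~\ref{thm:robust}), and a limit on what partitioning can save (Theorem~\ref{thm:part}).

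\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Regime & Yeo et al.\ \cite{yeo} & Optimal order (this paper)\\
\midrule
$a\le 1/2$ & $k\max\{\kappa,1/a\}L$ & $kL/a+\min\{N,\,L\log^+ b\}$\\
$1\le a\le 3/2$ & $k\kappa L$ & $\min\{N,\,(d+\log\kappa)L\}$\\
$a\ge 3$ & $k\kappa L$ & $\min\{N,\,L\log\kappa+\log n/\log a\}$\\
\bottomrule
\end{tabular}
\caption{Number of examples when $\kappa\ge2$ and $n\le\epsilon^{-d}$. The interval $[a,b]$ is the range of learning rates multiplied by the largest allowed squared example length. Also $L=\log\frac1\epsilon$ and $k=\min\{d,N\}$, with $n=k$ for the average error and $n=N$ for the largest error.}
\label{tab}
\end{table}

Several ingredients have earlier sources. Dyadic bands of learning rates appear in \cite{yeo} as a rule for splitting the class, and teaching one student along its own error vector is from \cite{liu17}. Long steps followed by short ones are used in unconstrained multiscale optimization \cite{kelner}, where the short steps must undo the growth caused by the long ones. Geometrically spaced parameters, with cost $\log\kappa\log\frac1\epsilon$, are classical in alternating direction methods \cite{pr}. Point (ii) uses the power method with a random start \cite{kw}. Our lower bound averages over rates on a logarithmic scale, as Newman \cite{newman} did in rational approximation, and it uses the net theorem of Haussler and Welzl \cite{hw}. The step that makes these tools apply to projected learners in any dimension is a determinant inequality (Lemma~\ref{lem:det}).

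\section{The Model}

\paragraph{Notation}
Norms are Euclidean, logarithms are natural, $\log^+x=\max\{0,\log x\}$, and $[N]=\{1,\dots,N\}$. All constants hidden in $\cO$, $\Omega$ and $\Theta$ are absolute.

\paragraph{Parameters}
Features lie in $\mathcal X=\{x\in\R^d:\norm x\le D_{\mathcal X}\}$. Hypotheses, including the target $w^*$, lie in $\mathcal W=\{w\in\R^d:\norm w\le D_{\mathcal W}\}$. We rescale so that $D_{\mathcal W}=1$, which measures $\epsilon$ in units of $D_{\mathcal W}^2$. Then $\mathrm{Proj}(w)=w/\max\{1,\norm w\}$.

\paragraph{Classroom}
Student $j\in[N]$ has an initial state $w_j^0\in\mathcal W$ and a learning rate $\eta_j>0$. On receiving $(x,y)$, the student updates
\[
w_j\leftarrow\mathrm{Proj}\bigl(w_j-\eta_j(\ip{w_j}{x}-y)x\bigr).
\]
We call $\rho_j:=\eta_jD_{\mathcal X}^2$ the \emph{rate} of the student and $\norm{w_j-w^*}^2$ the \emph{error}. Rates lie in an interval $[a,b]$ with $a>0$. We put
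\[
\kappa:=b/a,\qquad \bar a:=\max\{a,1\},\qquad k:=\min\{d,N\},\qquad L:=\log(1/\epsilon).
\]

\paragraph{Teacher}
As in \cite{yeo}, labels are correct: $y=\ip{w^*}{x}$. An example is thus a pair $(s,u)$ with $s\in[0,1]$ and $\norm u=1$, standing for $x=D_{\mathcal X}\sqrt s\,u$. The update becomes
\begin{equation}\label{eq:update}
w_j\leftarrow\mathrm{Proj}\bigl(w_j-\rho_js\ip{w_j-w^*}{u}u\bigr).
\end{equation}
Before projection, the component of $w_j-w^*$ along $u$ is multiplied by $\lambda=1-\rho_js$, which we call the \emph{multiplier}. Except in Section~\ref{sec:robust}, the teacher knows all states and rates.

\paragraph{Teaching objective}
The two objectives in Theorem~1 of \cite{yeo} are, after $T$ examples,
\begin{align}
\max_{j\in[N]}\norm{w_j^T-w^*}^2&\le\epsilon,\label{eq:all}\\
\frac1N\sum_{j=1}^N\norm{w_j^T-w^*}^2&\le\epsilon.\label{eq:avg}
\end{align}
Set $n:=N$ for \eqref{eq:all} and $n:=k$ for \eqref{eq:avg}. For either objective, let $T^*$ be the least $T$ such that, for every target and every classroom with rates in $[a,b]$, some sequence of $T$ examples achieves the objective. The sequence may depend on the classroom. The dynamics are deterministic, so this covers adaptive teachers. Shorter sequences can be padded with $s=0$.

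\section{Classroom Teaching}

\paragraph{Teaching protocol}
Students with rate below $1$ cannot be hurt by any example, so they are taught first. For the others, the teacher picks a threshold $c$. Students with rate at most $c$ are taught in all $d$ directions. Students with larger rates are pulled toward a plane through $w^*$. A final pass in that plane teaches the fast students and repairs the others.

\paragraph{Example construction}
Fix a unit vector $f_1$ with $w^*\in\R f_1$. For $\mu\in[0,1)$, let $r(\mu)$ be the least positive integer $r$ with $5\mu^{2r}\le\epsilon/4$. Below, $S$ is a linear subspace containing $f_1$.
\begin{enumerate}
\item $\mathrm{Sweep}(S,s,r)$. Extend $f_1$ to an orthonormal basis $f_1,\dots,f_m$ of $S$. For $i=m,m-1,\dots,1$, show the example $(s,f_i)$ a total of $r$ times.
\item $\mathrm{Ladder}(S,c)$, for $c\ge\bar a$. Let $z=\log(c/\bar a)$, $J=\max\{1,\lceil z/\log2\rceil\}$ and $c_i=\bar ae^{iz/J}$. For $i=1,\dots,J$, run $\mathrm{Sweep}(S,1/c_i,r(1-e^{-z/J}))$.
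\item $\mathrm{Collapse}(c)$, for $c>2$ and $d\ge2$. Let $q_j$ be the component of the current state $w_j$ orthogonal to $f_1$, and let $\xi=\epsilon/(16n\sqrt k)$. A unit vector $v\perp f_1$ \emph{misses} student $j$ if $|\ip{q_j}{v}|<\xi\norm{q_j}$. Choose $v$ that misses at most a fraction $\epsilon/(8n)$ of the students. Show the example $(1,v)$ a total of $\lceil\log(2/(\xi\sqrt\epsilon))/\log(c-1)\rceil$ times, and return $H=\mathrm{span}\{f_1,v\}$.
\end{enumerate}
The proof shows that random sampling finds a suitable $v$ with probability at least $1/2$ per trial. The costs of the three routines are described by
\[
A:=k\Bigl(1+\frac{L}{\log\frac1{1-a}}\Bigr),\qquad
B(c):=1+\frac{L}{\log\bigl(1+\frac1{\log(c/\bar a)}\bigr)},\qquad
R(c):=\frac{\log(n/\epsilon)}{\log(c-1)},
\]
with the conventions $A=0$ if $a\ge1$, $B(\bar a)=1$, and $R(c)=\infty$ if $c\le2$. Let $\Psi:=0$ if $b<1$, and otherwise
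\begin{equation}\label{eq:psi}
\Psi:=\min\Bigl\{N,\quad dB(b),\quad B(b)+R(\bar a),\quad B(b)+\min_{\bar a\le c\le b}\bigl[dB(c)+R(c)\bigr]\Bigr\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Optimal classroom teaching}\label{alg}
\begin{algorithmic}[1]
\STATE If $a<1$, run $\mathrm{Sweep}(S_0,1,r(1-a))$ with $S_0=\mathrm{span}\{f_1,w_1^0,\dots,w_N^0\}$.
\STATE If $b<1$, stop. Otherwise run the one option below that matches a smallest entry of \eqref{eq:psi}.
\STATE \emph{First entry:} for each $j$ in turn, if $\rho_j\ge1$ and $w_j\ne w^*$, show $\bigl(1/\rho_j,\frac{w_j-w^*}{\norm{w_j-w^*}}\bigr)$.
\STATE \emph{Second entry:} $\mathrm{Ladder}(\R^d,b)$.
\STATE \emph{Third entry:} $H\leftarrow\mathrm{Collapse}(\bar a)$; $\mathrm{Ladder}(H,b)$.
\STATE \emph{Fourth entry, with the minimizing $c$:} $\mathrm{Ladder}(\R^d,c)$; $H\leftarrow\mathrm{Collapse}(c)$; $\mathrm{Ladder}(H,b)$.
\end{algorithmic}
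\end{algorithm}

In the worst case, no teacher beats Algorithm~\ref{alg} by more than a constant factor.\footnote{All proofs are in the Appendix. We have not optimized the constants, including the threshold on $\epsilon$.}

\begin{theorem}\label{thm:main}
Let $N,d\ge1$ and $0<a\le b$, and fix either objective. For $0<\epsilon\le1/2$, Algorithm~\ref{alg} achieves the objective with $\cO(A+\Psi)$ examples, for every target and every classroom with rates in $[a,b]$. For $0<\epsilon\le10^{-8}$,
\[
T^*=\Theta(A+\Psi).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\epsilon\le10^{-8}$, $\kappa\ge2$ and $n\le\epsilon^{-d}$. (The last condition always holds for objective \eqref{eq:avg}.)
\begin{enumerate}[label=(\roman*)]
\item If $a\le1/2$, then $T^*=\Theta(kL/a+\min\{N,L\log^+b\})$.
\item If $1\le a\le3/2$, then $T^*=\Theta(\min\{N,(d+\log\kappa)L\})$.
\item If $a\ge3$, then $T^*=\Theta(\min\{N,L\log\kappa+\log n/\log a\})$.
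\end{enumerate}
The upper bound in (iii) holds without the condition on $n$.
\end{corollary}

\begin{remark}
The condition $a\ge3$ says that examples of squared length $3/\eta_{\min}$ are allowed. Comparing (ii) with (iii), a constant factor in the allowed length removes the term linear in $d$. At the other end, if $a\le1/2$ and $b\le1$, Theorem~\ref{thm:main} shows that the order $kL/a$ obtained in \cite{yeo} was already optimal.
\end{remark}

\begin{remark}
The bound in \cite{yeo} is stated in terms of the rank of the students' error vectors. Ours adapts in the same way. Algorithm~\ref{alg} can be run inside $S_0$, so in the upper bound $d$ may be replaced by $\dim S_0\le1+\dim\mathrm{span}\{w_j^0-w^*:j\in[N]\}$.
\end{remark}

\paragraph{Choice of magnitude}
The strategy of \cite{yeo} requires $\rho_js\le2$ for every student and every example. This restriction accounts for its cost.

\begin{proposition}\label{prop:stable}
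Let $N\ge2$, $\kappa\ge4$ and $\epsilon\le10^{-8}$. There is a classroom on which every teacher that always satisfies $\max_j\rho_js\le2$ needs $\Omega(k\kappa L)$ examples, for either objective.
\end{proposition}

\section{Robust Classroom Teaching}\label{sec:robust}

Yeo et al.\ allow either observations of the states with noise of order $\epsilon$, or random learning rates together with exact observations. A ladder uses neither the states nor the individual rates, and the direction of a collapse can be drawn blindly. We can therefore dispense with observations.

Suppose the teacher knows only $w^*,N,d,a,b$ and the sets $\mathcal X,\mathcal W$. Student $j$ has an unknown base rate $\rho_j\in[a,b]$. The rate used at each step is any number in $[\rho_j,2\rho_j]$, and it may depend on all examples shown so far.

\begin{theorem}\label{thm:robust}
Let $\epsilon,\delta\in(0,1/2]$. In this setting there is a randomized teacher that, for every classroom, achieves \eqref{eq:all} with probability at least $1-\delta$. The number of examples is
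\[
\cO\Bigl(L\log(2\kappa)+\frac{\log(Nd/\delta)}{\log a}\Bigr)\ \text{ if }a\ge3,
\qquad
\cO\Bigl(\frac{dL}{a}+L\log(2\kappa)+\log\frac{Nd}{\delta}\Bigr)\ \text{ if }a<3.
\]
\end{theorem}

For constant $\delta$ and $N\ge\max\{d,L\log\kappa\}$, the first bound matches the fully informed optimum in Corollary~\ref{cor}(iii). Randomness is necessary for this: a fixed sequence of fewer than $d$ examples never moves a student whose error vector is orthogonal to all of them.

\section{Classroom Partitioning}

Yeo et al.\ propose splitting the class by learning rate and teaching the groups separately. One might hope to avoid the product $L\log\kappa$ in this way. That is impossible, even if the groups may change at every step.

\begin{theorem}\label{thm:part}
Let $b\ge1$ and $\epsilon\le10^{-8}$. Suppose each example may be shown to an arbitrary subset of the students. For either objective, some classroom with rates in $[a,b]$ still requires $\Omega(\min\{N,B(b)\})$ examples in total. For $a\ge1$, this is $\Omega(\min\{N,L\log\kappa\})$.
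\end{theorem}

Hence, when $a\ge3$, $\kappa\ge2$ and $\log n\le L\log\kappa$, partitioning lowers the teacher's worst-case cost by at most a constant factor. It can still lower the number of examples that each student sees.

\section{Conclusion}

We determined the worst-case number of examples for iterative classroom teaching up to absolute constants. Diversity of learning rates costs only a logarithm, and the cost linear in the dimension vanishes once the teacher can make every student overshoot. The results concern the model of \cite{yeo}: squared loss, correct labels, synthesized examples and projection onto a ball. The improved strategies rely on that projection, and they control only the final errors. We make no claim about other losses or fixed pools of examples, and we report no experiments.

\appendix
\section{Proofs}

Since $\frac1{1+z}\le\log(1+\frac1z)\le\frac1z$ for $z>0$, we have
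\begin{equation}\label{eq:B}
Lz\le B(c)\le1+L(1+z),\qquad z=\log(c/\bar a)\ge0.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}

Errors never exceed $4$. Projection does not increase the distance to $w^*$, so a step in direction $u$ with multiplier $\lambda$ takes $w$ to a state $w^+$ with
\begin{equation}\label{eq:step}
\norm{w^+-w^*}^2\le\norm{w-w^*}^2-(1-\lambda^2)\ip{w-w^*}{u}^2.
\end{equation}
We use two facts repeatedly.
\begin{enumerate}[label=(F\arabic*)]
\item A step with $|\lambda|\le1$ does not increase the error. A student at $w^*$ stays there under every example.
\item If $u$ lies in a linear subspace $S$, then $\dist(w,S)$ does not increase, whatever the multiplier. Indeed, the gradient step leaves the component orthogonal to $S$ unchanged, and projection multiplies it by a number in $(0,1]$.
\end{enumerate}

\begin{lemma}\label{lem:sweep}
Suppose a student starts $\mathrm{Sweep}(S,s,r)$ within distance $\Delta$ of $S$, and all of the student's multipliers during the sweep satisfy $|\lambda|\le\mu\le1$. Then the final error is at most $\Delta^2+5\mu^{2r}$.
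\end{lemma}

\begin{proof}
For $i\ge2$ we have $\ip{w^*}{f_i}=0$. The gradient step for $(s,f_i)$ therefore multiplies $\ip{w}{f_i}$ by $\lambda$ and changes nothing else, and projection can only shrink coordinates. Let $q$ be the component of $w$ orthogonal to $f_1$. When the block for $f_1$ begins, $\norm q^2\le\Gamma:=\Delta^2+\mu^{2r}$. By (F2) for the line $\R f_1$, this persists during that block. By \eqref{eq:step}, each step of the block takes the error $E$ to at most
\[
\mu^2(E-\norm q^2)+\norm q^2\le\mu^2E+(1-\mu^2)\Gamma.
\]
After $r$ steps the error is at most $4\mu^{2r}+\Gamma$.
\end{proof}

\begin{lemma}\label{lem:ladder}
$\mathrm{Ladder}(S,c)$ uses $\cO(B(c)\dim S)$ examples. A student with rate in $[\bar a,c]$ who starts within distance $\Delta$ of $S$ ends with error at most $\Delta^2+\epsilon/4$.
\end{lemma}

\begin{proof}
The examples are admissible because $c_i\ge1$. Put $\mu=1-e^{-z/J}\le\min\{1/2,z\}$, and let the student's rate lie in $[c_{i-1},c_i]$. By (F2), the student is within distance $\Delta$ of $S$ when sweep $i$ begins. The multiplier in that sweep lies in $[0,\mu]$, so Lemma~\ref{lem:sweep} gives error at most $\Delta^2+\epsilon/4$. All later multipliers lie in $[0,1]$, and (F1) applies.

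The length is $Jr(\mu)\dim S$. If $z=0$, then $J=r(\mu)=1$. Otherwise $r(\mu)=\cO(1+L/\log\frac1\mu)$. If $0<z\le1/2$, then $J=1$ and $\log\frac1\mu\ge\log\frac1z\ge\frac12\log(1+\frac1z)$, so $r(\mu)=\cO(B(c))$. If $z>1/2$, then $J\le4z$ and $r(\mu)=\cO(L)$, and \eqref{eq:B} gives the claim.
\end{proof}

\begin{lemma}\label{lem:collapse}
Let $q$ be the component of a student's state orthogonal to $f_1$, and let $0<\xi<1$.
\begin{enumerate}[label=(\alph*)]
\item Let $v\perp f_1$ be a unit vector with $|\ip qv|\ge\xi\norm q$, and let $H=\mathrm{span}\{f_1,v\}$. If the student receives $(1,v)$ a total of $r$ times, each time with rate at least $c>2$, then afterwards $\dist(w,H)\le\xi^{-1}(c-1)^{-r}$.
\item If $v$ is uniform on the unit sphere of an $m$-dimensional subspace containing $q$, then $\Pr[\,|\ip qv|<\xi\norm q\,]\le\xi\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $q=0$, the student lies in $H$ and stays there. Otherwise consider the ratio $\dist(w,H)/|\ip wv|$, which starts at no more than $1/\xi$. Since $\ip{w^*}{v}=0$, each gradient step keeps the numerator and multiplies the denominator by $|\lambda|\ge c-1$. Projection leaves the ratio unchanged. At the end the denominator is at most $1$.

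(b) For $m\ge3$, one coordinate of $v$ has density at most $\Gamma(\frac m2)/(\sqrt\pi\,\Gamma(\frac{m-1}2))\le\sqrt{m/(2\pi)}$, which gives the bound. For $m=2$ the probability is at most $\frac2\pi\arcsin\xi\le\xi$, and for $m=1$ it is zero.
\end{proof}

We now analyze Algorithm~\ref{alg}. Since $\dim S_0\le2k$, line 1 uses $\cO(A)$ examples. A student with rate below $1$ has multiplier in $[0,1-a]$ there, and reaches error at most $\epsilon/4$ by Lemma~\ref{lem:sweep}. By (F1), no later example increases this error. It remains to treat the students with rates in $[\bar a,b]$, from arbitrary states.

The first option sends each of them exactly to $w^*$, where they stay, and uses at most $N$ examples. The second option is covered by Lemma~\ref{lem:ladder} with $\Delta=0$.

The last two options are chosen only if $d\ge2$, since for $d=1$ the second entry of \eqref{eq:psi} is smaller. Put $c=\bar a$ for the third option. When the collapse begins, take a nonzero subspace of $f_1^\perp$ that has dimension at most $k$ and contains all $q_j$. Draw $v$ uniformly from its unit sphere. By Lemma~\ref{lem:collapse}(b), the expected fraction of missed students is at most $\epsilon/(16n)$. By Markov's inequality, $v$ is suitable with probability at least $1/2$.

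After the collapse, every student with rate at least $c$ who was not missed satisfies $\dist(w,H)^2\le\epsilon/4$, by Lemma~\ref{lem:collapse}(a). In the fourth option, the students with rates in $[\bar a,c]$ had error at most $\epsilon/4$ before the collapse. As $w^*\in H$, they satisfied $\dist(w,H)^2\le\epsilon/4$ then, and by (F2) they still do. The last ladder leaves all these students with error at most $\epsilon/2$.

For objective \eqref{eq:all} nobody is missed, because $\epsilon/(8N)<1/N$. For objective \eqref{eq:avg} the missed students add at most $4\cdot\epsilon/8=\epsilon/2$ to the average. Since $k\le n$, the collapse uses $\cO(1+R(c))$ examples. The last ladder uses $\cO(B(b))$, and the first ladder, if present, uses $\cO(dB(c))$. The total is $\cO(A+\Psi)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}\label{sec:lower}

Take $w^*=0$. Initial states will be unit vectors in a coordinate subspace $\R^m\subseteq\R^d$, with standard basis $e_1,\dots,e_m$. Fix a rate $\rho$ and examples $(s_t,u_t)_{t=1}^T$, whose directions may lie anywhere in $\R^d$. Put $\lambda_t=1-\rho s_t$. Let $P_0:\R^m\to\R^d$ be the inclusion, and set
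\[
P_t=(I-\rho s_tu_tu_t^\top)P_{t-1},\qquad v_t=P_{t-1}^\top u_t,\qquad M_t=P_t^\top P_t.
\]
Then $M_0=I$, and $M_t$ obeys the first recursion below. Define $Q_t$ by $Q_0=I$ and the second, which keeps only the expanding steps:
\begin{equation}\label{eq:MQ}
M_t=M_{t-1}+(\lambda_t^2-1)v_tv_t^\top,\qquad
Q_t=Q_{t-1}+\max\{\lambda_t^2-1,0\}\,v_tv_t^\top.
\end{equation}
Write $M=M_T$ and $Q=Q_T$. In the semidefinite order we have $v_tv_t^\top\preceq M_{t-1}$, $M_t\preceq Q_t\preceq Q$ and $I\preceq Q_t$.

By induction on \eqref{eq:update}, a student with rate $\rho$ who starts at a unit vector $w\in\R^m$ is at $P_tw/\max_{0\le i\le t}\norm{P_iw}$ after $t$ steps. The final error $E(w)$ therefore satisfies
\begin{equation}\label{eq:ratio}
E(w)\ge\frac{w^\top Mw}{w^\top Qw}.
\end{equation}
For a set of steps $\cI\subseteq[T]$, define the total expansion and the total contraction outside $\cI$ by
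\[
V=\sum_{t=1}^T\log^+|\lambda_t|,\qquad G=\sum_{t\notin\cI}\log^+\frac1{|\lambda_t|}.
\]
We only use sets $\cI$ for which $G<\infty$. For a subspace $F\subseteq\R^m$, let $M|_F$ denote the matrix of the quadratic form $M$ in an orthonormal basis of $F$.

\begin{lemma}\label{lem:det}
We have $\det Q\le e^{2V}$. If $F\ne\{0\}$ is orthogonal to $v_t$ for all $t\in\cI$, then
\[
\det(M|_F)\ge e^{-2G}\det(Q|_F)\ge e^{-2G}.
\]
\end{lemma}

\begin{proof}
For positive definite $X$ we have $\det(X+\theta vv^\top)=(1+\theta v^\top X^{-1}v)\det X$. Also, $vv^\top\preceq X$ implies $v^\top X^{-1}v\le1$. Hence step $t$ multiplies $\det Q_{t-1}$ by at most $\max\{1,\lambda_t^2\}$, which proves the first claim.

For the second, restrict all forms to $F$ and replace each $v_t$ by its orthogonal projection onto $F$. This preserves \eqref{eq:MQ} and the semidefinite inequalities. Steps in $\cI$ now change nothing. Let $t\notin\cI$, and assume inductively that $M_{t-1}$ is positive definite. The numbers $p=v_t^\top M_{t-1}^{-1}v_t$ and $p'=v_t^\top Q_{t-1}^{-1}v_t$ satisfy $0\le p'\le p\le1$. Step $t$ multiplies the ratio of the two determinants by
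\[
\frac{1+(\lambda_t^2-1)p}{1+\max\{\lambda_t^2-1,0\}\,p'}\ge\min\{1,\lambda_t^2\}>0.
\]
In particular $M_t$ is again positive definite. Multiplying over $t\notin\cI$ and using $Q\succeq I$ finishes the proof.
\end{proof}

The teacher sees the initial states, so they must be fixed before the examples. For this we use the net theorem (\cite{hw}; see \cite[Theorem~10.2.4]{mat}):

\begin{quote}
Given a probability space, a family of measurable sets of VC dimension at most $D$ with $D\ge2$, and $0<\delta\le1/2$, there is a set of $\cO(D\delta^{-1}\log\delta^{-1})$ points that meets every member of the family of measure at least $\delta$.
\end{quote}

\begin{lemma}\label{lem:states}
There is an absolute constant $C_1\ge1$ for which the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $|\cI|\le m/4$, then $\displaystyle\frac1m\sum_{i=1}^mE(e_i)\ge\frac{e^{-8G/m}}{4(1+2e^{2V}/m)}$.
\item For every $V_0\ge0$ there is a set $Z$ of at most $C_1m^2e^{2V_0}$ unit vectors in $\R^m$, depending only on $m$ and $V_0$, with this property. For every rate, every sequence with $V\le V_0$, and every $\cI$ with $|\cI|\le m/4$, some $w\in Z$ has $E(w)\ge\frac18e^{-8G/m}$.
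\end{enumerate}
\end{lemma}

\begin{proof}
(a) All eigenvalues of $Q$ are at least $1$, so $\tr(Q-I)\le\det Q\le e^{2V}$. Thus at least $m/2$ indices $i$ satisfy $Q_{ii}\le1+2e^{2V}/m$. The span of the corresponding $e_i$ contains a subspace $F$ of dimension $m'\ge m/4$ that is orthogonal to all $v_t$ with $t\in\cI$. By the arithmetic--geometric mean inequality and Lemma~\ref{lem:det}, the sum of $M_{ii}$ over these indices is at least
\[
\tr(M|_F)\ge m'e^{-2G/m'}\ge\tfrac m4e^{-8G/m}.
\]
Now apply \eqref{eq:ratio}.

(b) Consider the sets $\{w:w^\top Xw\ge0\}$ with $X$ symmetric. They are the nonnegativity sets of a vector space of functions of dimension at most $m^2$, so their VC dimension is at most $m^2$. Apply the net theorem to them, with the uniform measure on the unit sphere, $D=m^2+1$ and $\delta=e^{-V_0}/12$. This gives a set $Z$ of the stated size. Put $\tau=\frac18e^{-8G/m}$. By \eqref{eq:ratio}, it suffices to show that the cone
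\[
\mathcal C=\{w:w^\top(M-\tau Q)w\ge0\}
\]
has spherical measure at least $\delta$.

Let $F$ be the orthogonal complement of $\{v_t:t\in\cI\}$, of dimension $m'\ge m/4$, and let $X=Q^{-1/2}MQ^{-1/2}$. The trace of $X$ equals $\sum_iy_i^\top My_i$ for any $Q$-orthonormal basis $(y_i)$. Choosing one whose first $m'$ vectors span $F$, and using Lemma~\ref{lem:det} as in (a), we get
\[
\tr X\ge\tr\bigl((Q|_F)^{-1}M|_F\bigr)\ge m'e^{-2G/m'}\ge2m\tau.
\]
Let $g$ be a standard Gaussian vector and $Y=g^\top Xg/\norm g^2$. Since $X\succeq0$,
\[
\mathbb EY=\frac{\tr X}{m}\ge2\tau,\qquad
\mathbb EY^2=\frac{(\tr X)^2+2\tr(X^2)}{m(m+2)}\le3(\mathbb EY)^2.
\]
The Paley--Zygmund inequality gives $\Pr[Y\ge\tau]\ge1/12$. This event says that $Q^{-1/2}g\in\mathcal C$. The density of $Q^{-1/2}g$ relative to the standard Gaussian measure is
\[
\sqrt{\det Q}\;e^{-w^\top(Q-I)w/2}\le e^{V_0}.
\]
So $\mathcal C$ has standard Gaussian measure at least $e^{-V_0}/12$. For a cone, this equals the spherical measure.
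\end{proof}

A single example can have multiplier zero for one rate. The next lemma shows that a short sequence cannot contract strongly for most rates in a geometric grid, apart from a few exceptional steps for each rate.

\begin{lemma}\label{lem:rates}
Let $c\ge\bar a$, and let $K$ be an integer with $1\le K\le B(c)$. There are rates $\sigma_1,\dots,\sigma_K\in[\bar a,c]$ such that, for every sequence of $T$ examples, at least $K/2$ of these rates admit a set $\cI$ with
\[
|\cI|\le8T/K\qquad\text{and}\qquad G\le40LT/K.
\]
\end{lemma}

\begin{proof}
If $K=1$, take $\sigma_1=\bar a$ and $\cI=[T]$. Otherwise $z=\log(c/\bar a)>0$, and
\begin{equation}\label{eq:zK}
\log(1+1/z)=L/(B(c)-1)\le2L/K.
\end{equation}
Let $h=z/K$ and $\sigma_i=\bar ae^{ih}$. Steps with $s_t=0$ contribute nothing, and we ignore them. Put $y_{it}=\log(\sigma_is_t)$ and $\cI_i=\{t:|y_{it}|<h\}$, and let $G_i$ be the corresponding contraction. For fixed $t$ the numbers $y_{it}$ are spaced $h$ apart. Each $t$ therefore lies in at most two of the sets $\cI_i$, and the mean of $|\cI_i|$ is at most $2T/K$.

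Let $\varphi(y)=-\log(1-e^{-y})$ for $y>0$. This function is positive and decreasing, and $\log^+(1/|1-e^y|)\le\varphi(|y|)$. For fixed $t$, on either side of zero, the $l$-th smallest value of $|y_{it}|$ with $t\notin\cI_i$ is at least $lh$. Hence
\[
\frac1K\sum_{i=1}^KG_i\le\frac{2T}{K}\sum_{l=1}^K\varphi(lh)\le\frac{2T}{z}\int_0^z\varphi(y)\,dy\le5T\log(1+1/z).
\]
For $z\ge1$, the last inequality follows from $\int_0^\infty\varphi=\pi^2/6$ and $\log(1+1/z)\ge(\log2)/z$. For $z\le1$, the bound $\varphi(y)\le\log(1+1/y)$ gives
\[
\frac1z\int_0^z\varphi\le\log(1+1/z)+1\le\Bigl(1+\frac1{\log2}\Bigr)\log(1+1/z),
\]
and $1+1/\log2<5/2$. By \eqref{eq:zK}, the mean of $G_i$ is at most $10LT/K$. By Markov's inequality, each of the two required bounds fails for at most $K/4$ indices.
\end{proof}

We now prove the lower bound. Let $\epsilon\le10^{-8}$, $T=T^*\ge1$ and $\gamma=1/1280$. Every classroom can be taught with exactly $T$ examples, and under either objective its final average error is at most $\epsilon$.

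A \emph{type} is a pair consisting of a rate and an initial state. Given $p\le N$ types, we form a classroom by assigning at least $\lfloor N/p\rfloor\ge N/(2p)$ students to each. Its average error is at least half the mean error of the types.

\paragraph{Step 1: $T=\Omega(A)$.}
Assume $a<1$. Take $m=k$ and the types $(a,e_i)$ for $i\in[k]$. All multipliers lie in $[1-a,1]$, so $V=0$ and $Q=I$. Lemma~\ref{lem:det} with $\cI=\emptyset$ gives
\[
\epsilon\ge\frac{\tr M}{2k}\ge\frac12(\det M)^{1/k}\ge\frac12(1-a)^{2T/k}.
\]
Thus $T=\Omega(kL/\log\frac1{1-a})$. Also $T>k/4$, since otherwise Lemma~\ref{lem:states}(a) with $\cI=[T]$ would give $\epsilon\ge1/24$. This settles the case $b<1$, so assume $b\ge1$ from now on.

\paragraph{Step 2: $T\ge\frac\gamma2\min\{N,B(b)\}$.}
Let $K=\min\{N,\lfloor B(b)\rfloor\}$ and $m=1$. Use the types $(\sigma_i,e_1)$, with the rates from Lemma~\ref{lem:rates} for $c=b$. Suppose $T\le\gamma K$. Then at least half of the rates have $|\cI|<1$, so $\cI=\emptyset$, and $G\le L/32$. By \eqref{eq:ratio} and Lemma~\ref{lem:det}, their final error is at least $e^{-2G}\ge\epsilon^{1/16}$. The average error is then at least $\epsilon^{1/16}/4>\epsilon$, a contradiction. So $T>\gamma K$.

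\paragraph{Step 3: rates that are too small to be collapsed.}
Define
\[
C_2=22+\log(36C_1),\qquad V_0=\frac{\log(n/\epsilon)}{C_2},\qquad c^*=1+e^{V_0/T}.
\]
Then $c^*>2$ and $R(c^*)=C_2T$. We claim that
\begin{equation}\label{eq:claim}
\text{if }c^*>\bar a,\text{ then }\ T\ge\tfrac\gamma2\min\{N,dB(c)\}\ \text{ for }c=\min\{c^*,b\}.
\end{equation}
Every rate at most $c$ has $|\lambda_t|\le c^*-1$ for all $t$, and so $V\le V_0$. Put
\[
K=\min\{N,\lfloor B(c)\rfloor\},\qquad m=\min\{d,\lfloor N/K\rfloor\}.
\]
Then $\frac12\min\{N,dB(c)\}\le mK\le N$ and $k/(2K)\le m\le k$. Since $\log(c/\bar a)\le\log c^*\le1+V_0$, \eqref{eq:B} gives
\begin{equation}\label{eq:K}
K\le1+L(2+V_0)\le3Le^{V_0}.
\end{equation}
Suppose, for a contradiction, that $T\le\gamma mK$. Take $\sigma_1,\dots,\sigma_K$ from Lemma~\ref{lem:rates}. For any sequence of $T$ examples, at least half of these rates admit a set $\cI$ with $|\cI|\le m/4$ and $G\le Lm/32$. For these rates, $e^{-8G/m}\ge\epsilon^{1/4}$.

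\emph{Case 1: $e^{3V_0}\le k\epsilon^{-1/4}$.} Use the $mK$ types $(\sigma_i,e_l)$. By \eqref{eq:K},
\[
\frac{e^{2V_0}}{m}\le\frac{2Ke^{2V_0}}{k}\le\frac{6Le^{3V_0}}{k}\le6L\epsilon^{-1/4}.
\]
By Lemma~\ref{lem:states}(a), the average error is at least
\[
\frac12\cdot\frac12\cdot\frac{\epsilon^{1/4}}{4\cdot13L\epsilon^{-1/4}}=\frac{\sqrt\epsilon}{208L}.
\]
This exceeds $\epsilon$ for $\epsilon\le10^{-8}$, a contradiction.

\emph{Case 2: $e^{3V_0}>k\epsilon^{-1/4}$.} Since $C_2\ge12$, this cannot happen when $n=k$. The objective is therefore \eqref{eq:all}, and $n=N$. The case assumption gives $m\le k<e^{3V_0}$ and $L<12V_0$. In particular $V_0>1$, and
\[
N=e^{C_2V_0-L}\ge e^{(C_2-12)V_0}\ge36C_1e^{10V_0}.
\]
Take $Z$ from Lemma~\ref{lem:states}(b), and use the types $(\sigma_i,w)$ with $w\in Z$. By \eqref{eq:K}, their number is at most
\[
3Le^{V_0}\cdot C_1m^2e^{2V_0}\le36C_1V_0e^{9V_0}\le N.
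\]
By Lemma~\ref{lem:states}(b), some student ends with error at least $\epsilon^{1/4}/8>\epsilon$. This contradiction completes the proof of \eqref{eq:claim}.

\paragraph{Step 4: $T=\Omega(\Psi)$.}
If $T\ge\gamma N/2$, the first entry of \eqref{eq:psi} is $\cO(T)$. Otherwise Step 2 gives $B(b)=\cO(T)$, and there are three possibilities.
\begin{itemize}
\item If $c^*\le\bar a$, then $R(\bar a)\le R(c^*)=C_2T$, so the third entry is $\cO(T)$.
\item If $\bar a<c^*\le b$, then \eqref{eq:claim} gives $dB(c^*)=\cO(T)$, so the fourth entry is $\cO(T)$.
\item If $c^*>b$, then \eqref{eq:claim} gives $dB(b)=\cO(T)$, which is the second entry.
\end{itemize}
Together with Step 1, this gives $T^*=\Omega(A+\Psi)$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Let $b\ge1$. By \eqref{eq:B}, we always have $\Psi\ge\min\{N,L\log(b/\bar a)\}$. The assumption $\log n\le dL$ gives $R(3)=\cO(dL)$. If $\bar a\le3$, use the second entry of \eqref{eq:psi} when $b\le3$, and the fourth with $c=3$ otherwise. This gives
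\[
\Psi=\cO\bigl(\min\{N,\,dL+L\log(b/\bar a)\}\bigr).
\]

(i) Here $\bar a=1$ and $A=\Theta(kL/a)$, which absorbs $\min\{N,dL\}\le kL$. If $b<1$, only $A$ is present.

(ii) Here $R(\bar a)=\infty$ and $dB(b)\ge dL\log2$. A finite $R(c)$ forces $c/a\ge4/3$, and hence $dB(c)=\Omega(dL)$. So $\Psi=\Omega(\min\{N,dL\})$ as well.

(iii) Here $B(b)=\Theta(L\log\kappa)$ and $R(a)=\cO(L+\log n/\log a)$, which gives the upper bound for all $n$. For the lower bound, $c\le2a$ implies $R(c)=\Omega(\log n/\log a)$, while $c\ge2a$ implies $dB(c)\ge dL\log2=\Omega(\log n)$. Since $b\ge2a$, each of the last three entries of \eqref{eq:psi} is $\Omega(\log n/\log a)$. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Let $w^*=0$ and $m=\min\{d,N-1\}\ge k/2$. Give one student rate $b$. Give the others rate $a$ and spread them evenly over $e_1,\dots,e_m$, so that each vector receives at least $N/(4m)$ students. The restriction forces $s_t\le2/b$. The multipliers for rate $a$ then lie in $[1-2/\kappa,1]$, and $Q=I$. By \eqref{eq:ratio} and Lemma~\ref{lem:det}, a successful sequence of length $T$ satisfies
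\[
\epsilon\ge\frac{\tr M}{4m}\ge\frac14(1-2/\kappa)^{2T/m}\ge\frac14e^{-8T/(\kappa m)}.
\]
Hence $T\ge\kappa m(L-\log4)/8$. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}

Facts (F1) and (F2) and Lemmas~\ref{lem:sweep} and~\ref{lem:collapse} allow the rate to change from step to step. Let $\alpha=\max\{a,1/4\}$. For $\beta\ge\alpha$, let $\mathrm{Ladder}'(S,\beta)$ run
\[
\mathrm{Sweep}\bigl(S,\,2^{-i}/(4\alpha),\,r(3/4)\bigr)\qquad\text{for }i=0,1,\dots,\lfloor\log_2(\beta/\alpha)\rfloor.
\]
A student with base rate in $[2^i\alpha,2^{i+1}\alpha)$ has multipliers in $[0,3/4]$ during sweep $i$, and in $[0,1]$ afterwards. So the error bound of Lemma~\ref{lem:ladder} holds for all base rates in $[\alpha,\beta]$, at a cost of $\cO(L\log(2\beta/\alpha)\dim S)$ examples. The teacher proceeds as follows.
\begin{enumerate}
\item If $a<1/4$, run $\mathrm{Sweep}(\R^d,1,r(1-a))$. Students with base rate below $1/4$ reach error at most $\epsilon/4$, and no later example increases it.
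\item If $a<3$, run $\mathrm{Ladder}'(\R^d,3)$. Students with base rate in $[\alpha,3]$ reach error at most $\epsilon/4$.
\item If $d=1$, put $H=\R$. Otherwise draw $v$ uniformly from the unit sphere of $f_1^\perp$, and run the collapse with this $v$, with $c=\max\{a,3\}$ and $\xi=\delta/(N\sqrt d)$.
\item Run $\mathrm{Ladder}'(H,\max\{b,\alpha\})$.
\end{enumerate}
The vector $v$ is independent of the states at the time it is drawn. By Lemma~\ref{lem:collapse}(b) and a union bound, it misses nobody with probability at least $1-\delta$. In that event, every student with base rate at least $\alpha$ has $\dist(w,H)^2\le\epsilon/4$ after stage 3. This follows from Lemma~\ref{lem:collapse}(a) if the base rate is at least $c$, and from stage 2 and (F2) otherwise. Stage 4 leaves these students with error at most $\epsilon/2$.

Stages 1 and 2 occur only if $a<3$, and cost $\cO(dL/a)$. Stage 3 costs $\cO(L+\log(Nd/\delta)/\log c)$, and stage 4 costs $\cO(L\log(2\kappa))$. \qed

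\subsection{Proof of Theorem~\ref{thm:part}}

Use the classroom from Step 2 of Section~\ref{sec:lower}, and apply Lemma~\ref{lem:rates} to the list of all $T$ examples, regardless of who receives them. If $T\le\gamma K$, at least half of the rates have $G\le L/32$ with $\cI=\emptyset$. Each student receives a subsequence of the list, and deleting examples can only decrease $G$. By \eqref{eq:ratio} and Lemma~\ref{lem:det} with $m=1$, every student with one of these rates ends with error at least $\epsilon^{1/16}$. They make up at least a quarter of the class, so both objectives fail. Hence $T>\gamma K\ge\frac\gamma2\min\{N,B(b)\}$. The last assertion follows from \eqref{eq:B}. \qed

\end{document}
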